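# Quantum processes that can be predicted but not emulated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Preskill showed that local properties of the output of an arbitrary $n$-qubit process can be predicted in polynomial time, to any constant mean squared error over random product inputs. Their learned model is a formula rather than a quantum process. We show, under cryptographic assumptions, that it cannot be upgraded to an emulator: an efficient circuit that receives the input state and produces an output with the right local properties. If quantum-secure one-way functions exist, the optimal worst-case error of an efficiently learned emulator is exactly $1/3$, already for three-body observables of polynomial-time processes. A device that ignores its input achieves this error. If exponentially secure one-way functions exist, there are a polynomial-size circuit $V$, an exponentially long time $T$ and a constant $c>0$ such that no circuit with $2^{n^c}$ gates reproduces the single-site magnetizations after $V^T$ to a small constant error. The main quantum ingredient is an unconditional reduction showing that, for arbitrary processes and any fixed $k$, emulating single-site magnetizations is as hard as emulating all $k$-body observables.

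## I. Introduction

Replacing a complicated quantum evolution by a simple model is a central goal of machine learning for quantum physics. Huang, Chen and Preskill [1] reached one version of this goal for all evolutions. Given an unknown $n$-qubit completely positive trace-preserving (CPTP) map $\mathcal E$, their algorithm learns a function $h$ such that

$$
\mathbb E_{\rho\sim\mathcal D}\,\big|h(\rho,O)-\operatorname{tr}(O\mathcal E(\rho))\big|^2\le\epsilon \tag{1}
$$

for every local observable $O$ with $\|O\|\le1$. Here $\mathcal D$ is any locally flat distribution, meaning one invariant under single-qubit Clifford gates. The number of experiments and the running time are $n^{O(\log(1/\epsilon))}$, however long $\mathcal E$ takes to run. Later work sharpened the underlying norm inequality [2], enlarged the class of distributions [3], and developed related protocols [4]. In all of these works the learned model returns numbers.

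Many applications need a model that returns a state. Variational fast-forwarding and related methods [5–7] train a short circuit to stand in for a long evolution. The outlook of Ref. [1] offers Eq. (1) as support for the hope that learned models can be faster than the process. It is therefore natural to ask whether the model in Eq. (1) can always be an efficient quantum circuit. Known obstructions to fast-forwarding [8, 9] and to learning circuits [10] do not settle this, because they concern the full output state. We ask only for local properties, on average and to constant accuracy, and these are provably easy to predict.

In this work, we show that the answer is no under standard types of cryptographic assumptions. We determine the optimal error of an efficiently learned circuit and find that, in the worst case, learning gives no advantage over discarding the input. Under a stronger assumption, we construct periodically driven dynamics for which no small circuit of the desired kind exists at all. This second result concerns only the magnetizations $\langle Z_i(T)\rangle$ on random product states, the quantities studied numerically in Ref. [1].

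The closest earlier work is classical. Ullman and Vadhan [11] combined digital signatures with probabilistically checkable proofs (PCPs) to show that private synthetic data with accurate two-way marginals is hard to generate. Drucker [12] used PCPs of proximity to construct constraint problems that are hard on random inputs. We borrow both ideas. Such constructions need correlations between several output bits, since classical one-bit marginals can be sampled independently. For quantum processes we remove this need. We show that single-site statistics can certify arbitrary few-body correlations, because an emulator has only one copy of its input to measure.

## II. Predicting and emulating quantum processes

### A. Predicting an unknown process

Let $\mathcal D_0$ be the uniform distribution over products of the six single-qubit stabilizer states. This is the training distribution of Ref. [1], and it is locally flat. A predictor receives the few-body reduced density matrices of $\rho$ and evaluates a low-degree Pauli expansion of $\mathcal E^\dagger(O)$. Different observables are handled separately, and nothing requires the answers to come from a common physical map.

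### B. Emulating an unknown process

An *emulator* is a device $\mathcal F$ that receives one copy of $\rho$ and outputs $n$ qubits. Its error on an observable $O$ is

$$
\Delta_O(\mathcal F,\mathcal E)=\mathbb E_{\rho\sim\mathcal D_0}\big|\operatorname{tr}(O\mathcal F(\rho))-\operatorname{tr}(O\mathcal E(\rho))\big|^2 .
$$

We write $\Delta_k$ for the maximum of $\Delta_Q$ over Pauli operators $Q$ of weight at most $k$. We write $\Delta_Z$ for the maximum of $\Delta_{Z_i}$ over sites $i$.

An *efficient learner* is a polynomial-time quantum algorithm with two stages. During training it uses $\mathcal E$ adaptively on arbitrary, possibly entangled, inputs. It keeps a classical record and a quantum memory. During deployment it acts on these and on $\rho$, without further access to $\mathcal E$.

For each value of the record, deployment defines the learned emulator $\mathcal F$. The emulator may consume the memory, so it needs to work only once. Training a parameterized circuit is a special case.

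## III. Limits on emulating a quantum process

We use two assumptions.

**Assumption 1 (One-way functions).** There is a polynomial-time computable function that no polynomial-time quantum algorithm inverts with non-negligible probability.

**Assumption 2 (Exponentially secure one-way functions).** There are $\gamma\in(0,1)$ and a polynomial-time computable function $f$ with the following property. For all large $\lambda$, every quantum circuit with at most $2^{\gamma\lambda}$ gates and an arbitrary advice state finds a preimage of $f(x)$ with probability at most $2^{-\gamma\lambda}$, where $x\in\{0,1\}^\lambda$ is uniform.

### A. The optimal error of a learned emulator

**Theorem 1 (Learning an emulator).**

(a) *For every process $\mathcal E$, an efficient learner that uses $\mathcal E$ once obtains an emulator that ignores its input and has mean squared error at most $1/3$. This holds for every $O$ with $\|O\|\le1$ and every locally flat distribution.*

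(b) *Suppose Assumption 1 holds, and let $\eta\in(0,1)$. There is an efficiently samplable family of polynomial-size processes $\mathcal E$ for which every efficient learner returns an emulator with*

$$
\Delta_3(\mathcal F,\mathcal E)\ge \tfrac13-\eta ,
$$

*except with negligible probability over the process and the training. This holds even if the deployment stage is given a classical description of $\rho$.*

The hard observables in part (b) are very easy to predict. They are products of at most three $Z$ operators. On average over them, the formula $\operatorname{tr}(Z_i\rho)$, for a known site $i$ depending on the observable, already has error at most $\eta$.

### B. Single-site magnetizations

Given a classical description of the input, single-site properties are easy to emulate. One predicts each output Bloch vector using Eq. (1), projects it onto the unit ball, and prepares the resulting product state. Projection does not increase the distance to the true Bloch vector, so $\Delta_1\le3\epsilon$. With one copy of the input, the situation is different.

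**Theorem 2 (Single-site emulation is as hard as $k$-body emulation).** *For every $k$ there is a constant $C_k$ with the following property. For every $n$ there is an efficiently constructible circuit $W$ of commuting $(6k+1)$-local unitaries on $n^{O(k)}$ qubits. Given any $n$-qubit process $\mathcal E$, set $\widetilde{\mathcal E}=W(\mathcal E\otimes\mathrm{id})(\cdot)W^\dagger$. Any CPTP map $\widetilde{\mathcal F}$ on the larger system can be converted into an $n$-qubit CPTP map $\mathcal F$ with*

$$
\Delta_k(\mathcal F,\mathcal E)\le C_k\,\Delta_Z(\widetilde{\mathcal F},\widetilde{\mathcal E})^{1/4}.
$$

*The conversion uses $\widetilde{\mathcal F}$ once, adds $n^{O(k)}$ gates, and does not depend on $\mathcal E$.*

Theorem 2 needs no assumption, and $\widetilde{\mathcal E}$ is unitary whenever $\mathcal E$ is.

**Corollary 1 (Learning a single-site emulator).** *Under Assumption 1, there are a constant $\epsilon_*>0$ and an efficiently samplable family of polynomial-size processes for which every efficient learner has $\Delta_Z\ge\epsilon_*$, except with negligible probability.*

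**Corollary 2 (A worst-case barrier).** *Suppose that for every $n$-qubit process and every $\epsilon\in(0,1/2)$ there is a circuit with $\Delta_Z\le\epsilon$ that has $n^{O(\log(1/\epsilon))}$ gates and ancillas initialized to $|0\rangle$. Then every problem in QMA has classical witnesses that a quantum computer can verify in quasi-polynomial time.*

### C. Dynamics that cannot be fast-forwarded

Theorem 1 shows that a good emulator can be hard to find. The next result shows that a small one need not exist.

**Theorem 3 (No fast-forwarding of magnetizations).** *Suppose Assumption 2 holds. There are constants $\epsilon_0,c>0$ such that, for infinitely many $n$, there are a circuit $V$ of $\mathrm{poly}(n)$ two-qubit gates on exactly $n$ qubits and a time $T\le2^n$ with the following property. Every CPTP map $\mathcal F$ implemented by at most $2^{n^c}$ gates, with ancillas in an arbitrary state, satisfies*

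$$
\Delta_Z\big(\mathcal F,\;V^T(\cdot)V^{-T}\big)\ge\epsilon_0 .
$$

Here $V^T$ is the $T$-th power of $V$. After polynomially many experiments on $V^T$, Eq. (1) predicts the same magnetizations to error $\epsilon_0/100$ in polynomial time.

## IV. Proof ideas

The proofs have three parts. Appendix A proves Theorem 2. Appendices B and C prove Theorem 1, and Appendix D proves Theorem 3.

### A. Storing information in a choice of basis

To record a bit $z$, a process can measure a spare input qubit in the $Z$ basis if $z=1$ and in the $X$ basis if $z=-1$. If the outcome is $m$, it outputs $m$ and $mz$. The separate correlations of these two outputs with the input saturate an uncertainty relation. Any device that matches them must therefore measure in one of the two bases, and the product of its two outputs reveals which.

Now add an output equal to the product of the outcomes $m$ on several spare qubits. It can be correlated with a Pauli string on those qubits only when all the bases match that string. Its statistics thus determine the joint distribution of the recorded bits. Teleportation [13] extends this from recorded bits to qubits.

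The one-qubit step is a form of conjugate coding [14], related to self-testing of random access codes [15].

### B. Making local statistics certify a signature

The hard process measures its input, signs the outcome, and writes down a locally checkable proof that it holds a signed message. An emulator can replay old proofs, but old messages are uncorrelated with a fresh input. The fresh input plays the role that privacy plays in Ref. [11].

To reach the constant $1/3$, every test must check the proof and the input together. We modify Håstad's three-bit test [16] so that its parity equals one input bit, in the spirit of decodable PCPs [17]. Any constant correlation with the input then yields a forgery.

### C. Removing the secret key

A circuit that merely has to exist could contain the signing key. For Theorem 3 we replace signatures by a keyless search problem specified by the input. An emulator can alter a small fraction of this input, so the problem must be solvable with only exponentially small probability, as in Ref. [12]. We obtain such a problem from Assumption 2. A counter that is idle for most of its cycle then turns the resulting unitary into a power of a small circuit.

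## V. Outlook

Under our assumptions, prediction and emulation have very different complexity. The guarantee of Ref. [1] is unaffected, but it cannot be extended to methods whose output is a circuit.

Our examples are engineered. The constants $\epsilon_*$ and $\epsilon_0$ are small, the processes in Theorem 1 are not unitary, and the circuit $V$ is chosen non-uniformly.

Several questions remain. What is the optimal error for one-body and for two-body observables? Does Theorem 3 hold for a time-independent local Hamiltonian, or under Assumption 1? Which natural many-body systems admit efficient emulators at long times?

# Appendices

## Appendix A: Reducing few-body emulation to single-site emulation

We label computational basis states by their $Z$ eigenvalues $\pm1$. For a set $S$, a subscript $S$ denotes the product over $S$ unless stated otherwise. We write $\overline{\operatorname{tr}}$ for the normalized trace.

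### A.1 Norms

For a Hermitian operator $K=\sum_P\kappa_PP$, define

$$
\|K\|_\circ^2=\sum_P3^{-|P|}\kappa_P^2,\qquad \|K\|_2^2=\sum_P\kappa_P^2,\qquad \|K\|_*^2=\sum_P3^{|P|}\kappa_P^2 .
$$

Then $\|K\|_\circ\le\|K\|_2\le\|K\|_*$. The first and third norms are dual under the pairing $\overline{\operatorname{tr}}(KK')$, and all three are multiplicative under tensor products.

Under $\mathcal D_0$, the functions $\operatorname{tr}(P\rho)$ are orthogonal and have mean square $3^{-|P|}$. Hence, for CPTP maps,

$$
\Delta_O(\mathcal F,\mathcal E)=\|\mathcal F^\dagger(O)-\mathcal E^\dagger(O)\|_\circ^2 . \tag{A1}
$$

### A.2 Construction of $W$

There are four registers. The process $\mathcal E$ acts on $\mathsf A$, and $\mathsf B$ is a second $n$-qubit register. The register $\mathsf C$ has one qubit for each $v\in[n]\times\{X,Z\}$. Define

$$
\hat z_{(i,X)}=X_{\mathsf A_i}X_{\mathsf B_i},\qquad \hat z_{(i,Z)}=Z_{\mathsf A_i}Z_{\mathsf B_i},\qquad
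\hat m_v=\frac{1+\hat z_v}{2}\,Z_{\mathsf C_v}+\frac{1-\hat z_v}{2}\,X_{\mathsf C_v}.
$$

All these operators commute and square to the identity.

Let $\{\hat y_j\}$ be the list consisting of $\hat m_S$ for $1\le|S|\le2k$ and $\hat m_v\hat z_v$ for all $v$. The register $\mathsf D$ has one qubit for each $j$. Set

$$
W=\prod_j\Big(\frac{1+\hat y_j}{2}+\frac{1-\hat y_j}{2}\,X_{\mathsf D_j}\Big).
$$

The factors commute, and each acts on at most $6k+1$ qubits. With $\mathcal E^\dagger$ acting on $\mathsf A$ only,

$$
\widetilde{\mathcal E}^\dagger(Z_{\mathsf D_j})=\mathcal E^\dagger(\hat y_j)\otimes Z_{\mathsf D_j}. \tag{A2}
$$

### A.3 Construction of $\mathcal F$

Given $\widetilde{\mathcal F}$, define a measurement on $\mathsf{ABC}$ as follows. Prepare $\mathsf D$ in a uniformly random basis state $w$, apply $\widetilde{\mathcal F}$, and measure $\mathsf D$ to get $w'$. Return the bits $y_j=w_jw'_j$.

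Let $\{M_y\}$ be the POVM of this measurement. We write $y_S$ for the bit indexed by $\hat m_S$, put $y_v=y_{\{v\}}$, and write $y'_v$ for the bit indexed by $\hat m_v\hat z_v$. Define $z_v=y_vy'_v$.

The map $\mathcal F$ acts as follows.

1. Place the input in $\mathsf A$. Prepare $n$ EPR pairs on $\mathsf{BB'}$, where $\mathsf B'$ is a new register, and prepare $\mathsf C$ in the maximally mixed state.
2. Measure $\{M_y\}$.
3. Apply to $\mathsf B'$ the Pauli operator that conjugates $X_i$ to $z_{(i,X)}X_i$ and $Z_i$ to $z_{(i,Z)}Z_i$. Output $\mathsf B'$.

For any function $N$ from outcomes $y$ to operators on $\mathsf{ABC}$, put

$$
\langle N\rangle=\sum_y\overline{\operatorname{tr}}\big(M_yN(y)\big).
$$

This is a positive normalized functional, so it obeys the Cauchy–Schwarz inequality. If $N$ does not depend on $y$, then $\langle N\rangle=\overline{\operatorname{tr}}\,N$.

For a Pauli operator $Q\neq I$ of weight at most $k$, let $S(Q)$ contain $(i,X)$ when $Q_i\in\{X,Y\}$ and $(i,Z)$ when $Q_i\in\{Y,Z\}$. Then $|S(Q)|\le 2k$ and $\hat z_{S(Q)}=Q\otimes Q^{\mathsf T}$, where $\mathsf T$ denotes the transpose.

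Step 3 conjugates $Q$ to $z_{S(Q)}Q$. Applying $Q$ to $\mathsf B'$ and tracing it out leaves $Q^{\mathsf T}/2^n$ on $\mathsf B$. Hence, for every operator $K_{\mathsf A}$ on $\mathsf A$,

$$
\overline{\operatorname{tr}}\big(\mathcal F^\dagger(Q)K_{\mathsf A}\big)=\big\langle z_{S(Q)}\,K_{\mathsf A}\otimes Q^{\mathsf T}\big\rangle . \tag{A3}
$$

### A.4 Proof of Theorem 2

Let $\epsilon=\Delta_Z(\widetilde{\mathcal F},\widetilde{\mathcal E})\le4$. Constants in $O(\cdot)$ depend only on $k$. Throughout, $1\le|S|\le2k$ and $K$ is a Hermitian operator on $\mathsf{AB}$.

**Step 1: what single-site accuracy implies.** For a Hermitian $N$ independent of $y$, the definition of $M_y$ gives

$$
\langle y_jN\rangle=\overline{\operatorname{tr}}\big(\widetilde{\mathcal F}^\dagger(Z_{\mathsf D_j})\,(N\otimes Z_{\mathsf D_j})\big).
$$

By Eqs. (A1) and (A2) and duality,

$$
\big|\langle y_jN\rangle-\overline{\operatorname{tr}}(\mathcal E^\dagger(\hat y_j)N)\big|\le\sqrt{3\epsilon}\,\|N\|_* .
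$$

Let $F_v^\pm=Z_{\mathsf C_v}\pm X_{\mathsf C_v}$. The normalized partial trace over $\mathsf C_v$ sends $\hat m_vF_v^+$ to $I$ and $\hat m_vF_v^-$ to $\hat z_v$. Since $\mathcal E^\dagger(I)=I$, we obtain

$$
\langle y_SF_S^+\rangle=1+O(\epsilon^{1/2}),\qquad \langle y'_vF_v^-\rangle=1+O(\epsilon^{1/2}), \tag{A4}
$$

$$
\langle y_SF_S^-K\rangle=\overline{\operatorname{tr}}\big(\mathcal E^\dagger(\hat z_S)K\big)+O(\epsilon^{1/2})\|K\|_* . \tag{A5}
$$

**Step 2: terms in the wrong basis are small.** Define outcome-dependent operators on $\mathsf C_v$ by

$$
\sigma_v=\tfrac12(F_v^++z_vF_v^-),\qquad \bar\sigma_v=\tfrac12(F_v^+-z_vF_v^-).
$$

The pair $(\sigma_v,\bar\sigma_v)$ equals $(Z,X)$ if $z_v=1$ and $(X,Z)$ otherwise. The operator

$$
G_v=y_v\sigma_v=\tfrac12(y_vF_v^++y'_vF_v^-)
$$

squares to the identity. By Eq. (A4),

$$
\langle(1-G_v)^2\rangle=2-2\langle G_v\rangle=O(\epsilon^{1/2}).
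$$

Let $\emptyset\ne J\subseteq S$, let $\varphi$ be any $\pm1$-valued function of $y$, and put $N=\varphi K\bar\sigma_J\sigma_{S\setminus J}$. For $v\in J$, the Hermitian operators $N$ and $G_v$ anticommute, so $\operatorname{Re}\langle NG_v\rangle=0$. Also $\langle N^2\rangle=\|K\|_2^2$. Therefore

$$
|\langle N\rangle|=\big|\operatorname{Re}\langle N(1-G_v)\rangle\big|\le O(\epsilon^{1/4})\|K\|_2 . \tag{A6}
$$

**Step 3: recovering the correlations.** Expanding the products gives

$$
F_S^+=\sum_{J\subseteq S}\bar\sigma_J\sigma_{S\setminus J},\qquad F_S^-=z_S\sum_{J\subseteq S}(-1)^{|J|}\bar\sigma_J\sigma_{S\setminus J}.
$$

The first expansion, with Eqs. (A4) and (A6) for $K=I$, gives $\langle y_S\sigma_S\rangle=1-O(\epsilon^{1/4})$. Hence $\langle(1-y_S\sigma_S)^2\rangle=O(\epsilon^{1/4})$.

The second expansion, with Eq. (A6) and then Cauchy–Schwarz, gives

$$
\langle y_SF_S^-K\rangle=\langle z_SK\,y_S\sigma_S\rangle+O(\epsilon^{1/4})\|K\|_2=\langle z_SK\rangle+O(\epsilon^{1/8})\|K\|_2 .
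$$

Comparing with Eq. (A5),

$$
\big|\langle z_SK\rangle-\overline{\operatorname{tr}}(\mathcal E^\dagger(\hat z_S)K)\big|\le O(\epsilon^{1/8})\|K\|_* .
$$

Take $S=S(Q)$ and $K=K_{\mathsf A}\otimes Q^{\mathsf T}$. By Eq. (A3), the left side is $|\overline{\operatorname{tr}}((\mathcal F^\dagger(Q)-\mathcal E^\dagger(Q))K_{\mathsf A})|$. Moreover, $\|K\|_*\le3^{k/2}\|K_{\mathsf A}\|_*$.

Duality now gives $\|\mathcal F^\dagger(Q)-\mathcal E^\dagger(Q)\|_\circ=O(\epsilon^{1/8})$. Squaring proves the theorem. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 2 with $k=3$ to the family in Theorem 1(b) with $\eta=1/12$. One use of $\mathcal E$ simulates one use of $\widetilde{\mathcal E}$, and the conversion can be included in deployment. So an efficient learner for $\widetilde{\mathcal E}$ gives one for $\mathcal E$. We may take $\epsilon_*=(4C_3)^{-4}$. ∎

*Proof of Corollary 2.* Estimating the ground energy of a two-local Hamiltonian to inverse-polynomial precision is QMA-complete [18]. Let $\mathcal E$ discard its input and output a ground state. Apply the hypothesis to $\widetilde{\mathcal E}$, with $k=2$ and a sufficiently small inverse-polynomial $\epsilon$.

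Theorem 2 gives a circuit $\mathcal F$ of size $2^{O(\log^2n)}$. By Eq. (A1), every two-body Pauli expectation of $\mathcal F(I/2^n)$ is within $\Delta_2^{1/2}$ of its ground-state value.

The witness is a description of $\mathcal F$ over a finite gate set. The verifier runs it repeatedly and estimates the energy. Soundness holds because no state has energy below the ground energy. ∎

## Appendix B: Locally checkable encodings

We write $\operatorname{dist}$ for relative Hamming distance.

**Fact 1 (PCPs of proximity; [19, Corollary 9.3], see also [20]).** *There are constants $q\ge2$ and $\beta>0$, and a polynomial-time algorithm, with the following property. It maps a Boolean circuit $\Phi(x)$ to a list of constraints on bits $(x,x')$, each reading at most $q$ bits. If $\Phi(x)=1$, then an $x'$ satisfying all constraints can be computed in polynomial time. Every $(x,x')$ violates at least a fraction $\beta\operatorname{dist}(x,\Phi^{-1}(1))$ of the constraints.*

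We have written the constant-size alphabet of Ref. [19] in binary. Efficient computation of $x'$ is a standard feature of these constructions. The next lemma is a variant of Lemma 9 of Ref. [12].

**Lemma 1 (Encoding of witnesses).** *There are a constant $\Gamma\ge1$ and a polynomial-time algorithm that maps a satisfiable circuit $R(r,\omega)$, with $r\in\{\pm1\}^\ell$, to a list of constraints on $z\in\{\pm1\}^N$. Each constraint is a predicate on a $q$-tuple of variables, with repetitions allowed. The list has three properties.*

(a) *If $R(r,\omega)=1$, one can efficiently compute an assignment $z=\pi(r,\omega)$ that satisfies every constraint and has $z_i=r_i$ for $i\le\ell$.*

(b) *From any $z$ violating at most a fraction $\theta<1/\Gamma$ of the constraints, one can efficiently compute $(r,\omega)$ with $R(r,\omega)=1$ and $\operatorname{dist}(r,(z_1,\dots,z_\ell))\le\Gamma\theta$.*

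(c) *For each $i\le\ell$, a random entry of a random constraint is the variable $i$ with probability $p/\ell$, where $p=1/(2q)$.*

*Proof.* Let $\mathrm{Enc}$ be an efficiently encodable binary code that is efficiently decodable from a constant fraction of errors. Let $\Phi$ accept exactly the strings $(r,\dots,r,\mathrm{Enc}(r,\omega))$ with $R(r,\omega)=1$. Choose the number of copies of $r$ so that the copies and the codeword each occupy at least a third of the string.

Apply Fact 1, and identify all copies of $r$ with a single block of variables $u$. Add new variables $z_1,\dots,z_\ell$ and the constraints $z_i=u_i$, written with the tuples $(z_i,u_i,\dots,u_i)$. Repeat constraints so that the old and new kinds each make up half of the list. Parts (a) and (c) follow.

In part (b), at most a fraction $2\theta$ of each kind is violated. So for some accepted $(r,\omega)$, the block $u$ is within distance $6\theta/\beta$ of $r$, and the codeword block is within distance $6\theta/\beta$ of $\mathrm{Enc}(r,\omega)$. If $\Gamma$ is large enough, decoding recovers $(r,\omega)$. Finally, $\operatorname{dist}(r,(z_1,\dots,z_\ell))\le2\theta+6\theta/\beta$. ∎

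## Appendix C: The optimal error of a learned emulator

### C.1 Upper bound

*Proof of Theorem 1(a).* The learner applies $\mathcal E$ to $I/2^n$ and stores the result. On deployment it discards the input and releases the stored state.

Write $\mathcal E^\dagger(O)=\sum_P\alpha_PP$, so that $\sum_P\alpha_P^2\le1$. The emulator's expectation value is $\alpha_I$. By the mean squared error formula of Ref. [1, Appendix D.1], its error under a locally flat distribution is

$$
\sum_{P\ne I}\Big(\frac23\Big)^{|P|}\,\mathbb E_\rho\big[\gamma^\star(\rho_{\operatorname{supp}P})\big]\,\alpha_P^2,\qquad
\gamma^\star(\varrho)=2^{-j}\!\!\sum_{Q\in\{X,Y,Z\}^{\otimes j}}\!\!\operatorname{tr}(Q\varrho)^2,
$$

where $\varrho$ denotes a $j$-qubit state. Purity is at most one, and the identity contributes $2^{-j}$ to it. Hence $\gamma^\star\le1-2^{-j}$. Each weight in the sum is therefore at most $(2^j-1)/3^j\le1/3$. ∎

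### C.2 An algorithmic form of parallel repetition

In a two-player game, questions $(c,v)$ are drawn from a distribution $\mu$. Each player answers one of them, and the players receive a payoff. We need Rao's concentration bound [21] with an efficient reduction. The argument follows Raz, Holenstein and Rao [21–23], and we include it to verify efficiency.

**Lemma 2 (Extracting a one-round strategy).** *For all $K\in\mathbb N$ and $\delta,\tau\in(0,1)$, there is a $t$ with the following property. Consider an explicitly given game with payoffs in $[0,1]$ and at most $K$ allowed answers to each question. Suppose a deterministic strategy for $t$ independent rounds, given as two tables, has average payoff $\bar u\ge w$ with probability at least $\delta$. Then a randomized algorithm, running in time polynomial in its input, outputs a one-round strategy with expected payoff at least $w-\tau$.*

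*Proof.* We may assume $w\in[0,1]$. Let $\tau'=\tau/4$. Let $J$ be a list of $m$ independent uniformly random rounds, and let $E$ be the event that the average payoff on $J$ is at least $w-\tau'$.

Put $\xi=e^{-2m\tau'^2}$. By Hoeffding's inequality, $E$ has probability at least $1-\xi$ whenever $\bar u\ge w$, and at most $\xi$ whenever $\bar u\le w-2\tau'$. For a sufficiently large constant $m$,

$$
\mathbb E\big[\mathbf 1_E\,(\bar u-w+2\tau')\big]\ge2\tau'\delta(1-\xi)-\xi\ge\tau'\delta .
$$

Find by enumeration a list $J$ attaining this bound. Let $P$ be the law of the repeated game, and let $Q=P(\cdot\,|E)$. Then $P(E)\ge\tau'\delta/2$ and $\mathbb E_Q\bar u\ge w-2\tau'$. So a uniformly random round $j\notin J$ has expected payoff at least $w-2\tau'-m/t$ under $Q$.

Let $\Theta$ consist of the questions and answers in the rounds of $J$. For $j\notin J$, let $\Omega_j$ consist of a fair coin together with $c_j$ or $v_j$, as selected by the coin.

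Under $P$, the pairs $(c_j,v_j)$ with $j\notin J$ are independent given $\Omega$ and the questions in $J$. The event $E$ is determined by $\Theta$, and there are at most $K^{2m}$ possible answer lists on $J$. Superadditivity of relative entropy and Jensen's inequality therefore give

$$
\sum_{j\notin J}\mathbb E_Q\,D\big(Q_{c_jv_j|\Theta\Omega}\,\big\|\,P_{c_jv_j|\Omega_j}\big)
\le\mathbb E_Q\ln\frac1{P(\text{answers on }J\mid\Omega,\text{questions on }J)}
\le\ln\frac{K^{2m}}{P(E)} .
$$

Call the last quantity $D_0$. It is bounded independently of $t$. Likewise, $\sum_{j\notin J}D(Q_{c_jv_j}\|\mu)\le D_0$.

Put $\Xi_j=(\Theta,\Omega_{-j})$, where $\Omega_{-j}$ omits $\Omega_j$. Under $Q$, the $j$-th coin is still fair and is independent of $(\Xi_j,c_j,v_j)$. So the $j$-th summand in the display equals

$$
\tfrac12\mathbb E_QD(Q_{v_j|\Xi_jc_j}\|\mu_{v|c})+\tfrac12\mathbb E_QD(Q_{c_j|\Xi_jv_j}\|\mu_{c|v}).
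$$

Let $\varepsilon=\sqrt{D_0/(t-m)}$. By Pinsker's inequality, on average over $j$, the law $Q_{c_jv_j\Xi_j}$ is within total variation distance $2\varepsilon$ of both $\mu\,Q_{\Xi_j|c_j}$ and $\mu\,Q_{\Xi_j|v_j}$.

The one-round players now choose a common random $j\notin J$ and place their questions in round $j$. They sample $\Xi_j$ from their respective conditional distributions, by rejection sampling with shared randomness. The probability that they disagree is at most twice the distance between those distributions, hence at most $8\varepsilon$ on average.

Given $(\Xi_j,c_j,v_j)$, the two full question tuples are independent. The law of the first depends only on $(\Xi_j,c_j)$, and that of the second only on $(\Xi_j,v_j)$. Indeed, this holds before conditioning on the answers in $J$, and each player's answers constrain only that player's tuple.

Each player can therefore sample a tuple privately and return the $j$-th answer from the table. Undefined conditional distributions are replaced arbitrarily. The resulting questions and answers are within distance $10\varepsilon$ of round $j$ under $Q$, on average over $j$.

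Choose $t$ so that $m/t+10\varepsilon\le\tau'$. All the distributions have polynomial-size support and can be computed by enumeration. The sampling therefore takes polynomial time, up to an additional error $\tau'$. Fixing the random choices for every question yields the one-round tables. ∎

### C.3 A three-bit test that decodes the message

Take the constraints of Lemma 1, a noise rate $\nu\in(0,1/2)$, and an integer $t$. For a tuple $\mathbf c$ of $t$ constraints, let $\mathrm{Sat}(\mathbf c)$ be the Cartesian product of their sets of satisfying local assignments.

A *proof string* $y$ contains the following $\pm1$ entries:

- $A_{\mathbf v}(f)$, for each tuple $\mathbf v$ of $t$ variables and each $f:\{\pm1\}^t\to\{\pm1\}$;
- $B_{\mathbf c}(g)$, for each $\mathbf c$ and each $g:\mathrm{Sat}(\mathbf c)\to\{\pm1\}$.

For constant $t$, its length is polynomial. The *honest* proof string of a satisfying assignment $z$ has $A_{\mathbf v}(f)=f(z|_{\mathbf v})$ and $B_{\mathbf c}(g)=g(z|_{\mathbf c})$.

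A random test $e$ is sampled as follows. Choose $\mathbf c$ uniformly, and let each $v_j$ be a random entry of $c_j$. Let $\varpi:\mathrm{Sat}(\mathbf c)\to\{\pm1\}^t$ read off the values of the variables $v_j$. Choose $j\in[t]$, $f$ and $g$ uniformly. Choose $\xi:\mathrm{Sat}(\mathbf c)\to\{\pm1\}$ with independent values, each equal to $-1$ with probability $\nu$. With $\chi_j(a)=a_j$, define

$$
y_e=A_{\mathbf v}(f\chi_j)\;B_{\mathbf c}(g)\;B_{\mathbf c}\big(g\cdot(f\circ\varpi)\cdot\xi\big),\qquad i(e)=v_j .
$$

For an honest string,

$$
y_e=z_{i(e)}\,\xi(z|_{\mathbf c}). \tag{C1}
$$

Given $s\in\{0,\pm1\}^\ell$, extend it by $s_v=0$ for $v>\ell$, and put $\operatorname{Sc}(y,s)=\mathbb E_e[s_{i(e)}y_e]$.

**Lemma 3 (Decoding).** *For all $\nu,\zeta\in(0,1/2)$, there are constants $t$, $L$ and $\kappa>0$ and a randomized polynomial-time algorithm with the following property. Given the constraints and $y,s$ with $\operatorname{Sc}(y,s)\ge\zeta$, it outputs, with probability at least $\kappa$, pairs $(r^{(1)},\omega^{(1)}),\dots,(r^{(h)},\omega^{(h)})$ accepted by $R$ such that $0\le h\le L$ and*

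$$
\Big|\frac1\ell\sum_{i=1}^\ell s_i\prod_{m=1}^hr_i^{(m)}\Big|\ge\frac\zeta8 . \tag{C2}
$$

*Proof.* Expand $A_{\mathbf v}(f)=\sum_\alpha\hat A_{\mathbf v}(\alpha)\prod_{a\in\alpha}f(a)$ over subsets $\alpha\subseteq\{\pm1\}^t$. Expand $B_{\mathbf c}$ similarly over subsets $\beta\subseteq\mathrm{Sat}(\mathbf c)$. The squared coefficients of each table sum to one.

Let $\varpi_2(\beta)$ be the set of points with an odd number of preimages in $\beta$. Averaging over $g$, $f$, $\xi$ and $j$ gives

$$
\operatorname{Sc}(y,s)=\mathbb E_{\mathbf c,\mathbf v}\sum_\beta\hat A_{\mathbf v}(\varpi_2(\beta))\,\hat B_{\mathbf c}(\beta)^2\,(1-2\nu)^{|\beta|}\,\psi(\mathbf v,\varpi_2(\beta)),
$$

where

$$
\psi(\mathbf v,\alpha)=\frac1t\sum_{j=1}^ts_{v_j}\prod_{a\in\alpha}a_j .
$$

For every tuple, independently draw $\alpha_{\mathbf v}$ with probabilities $\hat A_{\mathbf v}^2$ and $\beta_{\mathbf c}$ with probabilities $\hat B_{\mathbf c}^2$. By Cauchy–Schwarz,

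$$
\zeta^2\le\mathbb E\Big[\mathbf 1\{\alpha_{\mathbf v}=\varpi_2(\beta_{\mathbf c})\}\,(1-2\nu)^{2|\beta_{\mathbf c}|}\,\psi(\mathbf v,\alpha_{\mathbf v})^2\Big].
$$

Choose $L\ge1$ with $(1-2\nu)^L\le\zeta/2$. Outcomes with $|\beta_{\mathbf c}|>L$ or $|\psi|<\zeta/2$ contribute at most $\zeta^2/4$. So with probability at least $3\zeta^2/4$,

$$
\alpha_{\mathbf v}=\varpi_2(\beta_{\mathbf c}),\qquad|\beta_{\mathbf c}|\le L,\qquad|\psi(\mathbf v,\alpha_{\mathbf v})|\ge\zeta/2 . \tag{C3}
$$

Guess $h\in\{0,\dots,L\}$ and a sign $\varsigma$ uniformly. Consider the following one-round game. The questions are a random constraint $c$ and a random entry $v$ of it. The answers are $h$ satisfying assignments $b^{(m)}$ of $c$ and $h$ bits $a^{(m)}$. With $\Lambda=16L\Gamma q/\zeta$, the payoff is

$$
u=\varsigma s_v\prod_{m=1}^ha^{(m)}-\Lambda\,\mathbf 1\big\{b^{(m)}(v)\ne a^{(m)}\text{ for some }m\big\}.
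$$

Define a strategy for $t$ rounds as follows. On $\mathbf v$, list the elements of $\alpha_{\mathbf v}$ if there are exactly $h$ of them. On $\mathbf c$, list $h$ independent random elements of $\beta_{\mathbf c}$. Answer arbitrarily in the remaining cases.

Suppose Eq. (C3) holds. Then $|\alpha_{\mathbf v}|\le L$, and each element of $\alpha_{\mathbf v}$ has a preimage in $\beta_{\mathbf c}$. The guesses match $|\alpha_{\mathbf v}|$ and the sign of $\psi$ with probability $1/(2L+2)$. In that case the two lists are consistent with probability at least $L^{-L}$, and the average payoff is then $|\psi|\ge\zeta/2$.

Put $\delta=\zeta^2/(8(L+1)L^L)$, which does not depend on $t$. The overall probability of average payoff at least $\zeta/2$ is at least $2\delta$. Hence, with probability at least $\delta$ over the guesses and tables, this event has probability at least $\delta$ over the questions.

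Rescale the payoff to $[0,1]$ and apply Lemma 2 with $K=2^{qL}$ and $\tau=\zeta/(8\Lambda+16)$. This fixes $t$. We obtain one-round tables with expected payoff at least $3\zeta/8$. Since $u\le1$, their payoff is at least $\zeta/4$ with probability at least $\zeta/8$.

In that case the answers are inconsistent with probability at most $1/\Lambda$. The table for variables defines assignments $z^{(1)},\dots,z^{(h)}$. A violated constraint produces an inconsistency with probability at least $1/q$, so each $z^{(m)}$ violates at most a fraction $q/\Lambda$ of the constraints. By Lemma 1(c), we also have

$$
\frac{\varsigma p}{\ell}\sum_{i\le\ell}s_i\prod_mz_i^{(m)}\ge\frac\zeta4 .
$$

Decode each $z^{(m)}$ using Lemma 1(b). Replacing the $z^{(m)}$ by the decoded strings changes the correlation with $s$ by at most $2L\Gamma q/\Lambda=\zeta/8$. Since $p\le1$, Eq. (C2) follows, with $\kappa=\delta\zeta/8$. ∎

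### C.4 Lower bound

**Fact 2 (Signatures [24, 25]).** *Under Assumption 1, there is a stateless classical signature scheme with the following property. A polynomial-time quantum algorithm, given the verification key and classical access to the signer, has negligible probability of producing a valid signature on a message it has not submitted.*

*Proof of Theorem 1(b).* Set $\nu=\eta/8$ and $\zeta=p\eta/24$, and take $t,L$ from Lemma 3.

**The process.** Sample signature keys with security parameter $\ell$. Let $R(r,\omega)$ check that $\omega$ is a valid signature of $r\in\{\pm1\}^\ell$. The process $\mathcal E$ measures its first $\ell$ qubits in the $Z$ basis and discards the rest. It signs the outcome $r$, obtaining $\omega$, and outputs the honest proof string of $\pi(r,\omega)$ in the computational basis. We pad this string to a fixed length $n=\mathrm{poly}(\ell)$.

For a test $e$, let $O_e$ be the product of the $Z$ operators at its three positions. This is a Pauli operator of weight at most three.

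**The score is small.** Fix an efficient learner and train it. Draw $\rho\sim\mathcal D_0$, and put $s_i=\operatorname{tr}(Z_i\rho)$ for $i\le\ell$. Run deployment on the classical description of $\rho$, and measure the output to obtain $y$. We claim that $\operatorname{Sc}(y,s)\ge\zeta$ has negligible probability.

A forger can perform this experiment. Because $\mathcal E$ begins with a measurement, each use of it requires one classical signing query, even on entangled inputs. The forger then runs Lemma 3.

Suppose there are at most $M=\mathrm{poly}(\ell)$ queries. The $s_i$ are independent, have mean zero, and are independent of the queried messages. By Hoeffding's inequality, the probability that some product of at most $L$ queried messages satisfies Eq. (C2) is at most

$$
2(M+1)^Le^{-\ell\zeta^2/128}.
$$

Outside this event, a successful decoding contains a signature on a new message. The claim follows from Fact 2.

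By Markov's inequality, except with negligible probability over the keys and the training record, $\Pr[\operatorname{Sc}(y,s)\ge\zeta]\le\zeta$. Fix such keys and such a record. Then $\mathbb E\operatorname{Sc}(y,s)\le2\zeta$.

**The error is large.** From now on, condition the test on $i(e)\le\ell$, an event of probability $p$. The bound on the score becomes

$$
\mathbb E_{e,\rho}\big[s_{i(e)}\operatorname{tr}(O_e\mathcal F(\rho))\big]\le2\zeta/p .
$$

We have $\mathbb E[r_i\,|\,\rho]=s_i$ and $\mathbb E s_i^2=1/3$. So Eq. (C1) gives

$$
\mathbb E_{e,\rho}\big[s_{i(e)}\operatorname{tr}(O_e\mathcal E(\rho))\big]=(1-2\nu)/3 .
$$

Subtracting and applying Cauchy–Schwarz,

$$
\mathbb E_e\,\Delta_{O_e}(\mathcal F,\mathcal E)\ge3\Big(\frac{1-2\nu}{3}-\frac{2\zeta}{p}\Big)^2=\frac13\Big(1-\frac\eta2\Big)^2\ge\frac13-\eta .
$$

This proves the theorem. ∎

Equation (C1) and Jensen's inequality also give $\mathbb E_{e,\rho}|\operatorname{tr}(O_e\mathcal E(\rho))-s_{i(e)}|^2\le4\nu\le\eta$. This is the remark following Theorem 1.

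## Appendix D: Periodic dynamics that cannot be fast-forwarded

Throughout this appendix, Assumption 2 holds, $\lambda$ is sufficiently large, and circuits may use arbitrary advice states.

### D.1 A keyless search problem

The following construction uses hashing in the manner of Impagliazzo and Levin [26]. The parameters are chosen to control solvers with exponentially small success probability.

**Lemma 4 (Hard random instances).** *There are $\gamma'>0$ and polynomial-size circuits $R(r,x)$, with $|r|=\ell=6\lambda$, such that:*

(a) *for uniform $r$, a solution $x$ exists with probability at least $1-2/\lambda$;*

(b) *a circuit with at most $2^{\gamma'\ell}$ gates finds a solution for uniform $r$ with probability at most $2^{-\gamma'\ell}$.*

*Proof.* A random linear map to $2\lambda$ bits is injective on the image of $f$ with positive probability. Fix such a map and compose it with $f$. We may thus assume that $f$ has $2\lambda$ output bits, at polynomial cost in circuit size.

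For $0\le j\le\lambda$, let $X_j$ be the set of $x$ with $2^j\le|f^{-1}(f(x))|<2^{j+1}$. Put $\theta=\gamma/4$, and let $j_*$ maximize $|X_j|2^{-\theta j}$. Write $M=|X_{j_*}|$ and $I=|f(X_{j_*})|$. Then

$$
M\ge\frac{2^{(1-\theta)\lambda}}{\lambda+1},\qquad I\,2^{j_*}\ge\frac M2 .
$$

Define

$$
a=\max\{0,\lfloor\log_2(I/\lambda)\rfloor\},\qquad b=\max\{0,\lfloor j_*-\log_2\lambda\rfloor\}.
$$

These satisfy $2^a\ge I/(2\lambda)$ and $2^b\ge2^{j_*}/(2\lambda)$.

The instance $r$ specifies an affine map over $\mathbb F_{2^{2\lambda}}$ and an affine map over $\mathbb F_{2^\lambda}$. Truncating them to $a$ and $b$ bits gives pairwise independent hash functions $h$ and $g$. A solution is an $x$ with $h(f(x))=0$ and $g(x)=0$.

By Chebyshev's inequality, some point of $f(X_{j_*})$ hashes to zero under $h$, except with probability $1/\lambda$. In the same way, one of its at least $2^{j_*}$ preimages hashes to zero under $g$, except with probability $1/\lambda$. This proves (a).

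For (b), call $x\in X_j$ *light* if $j<j_*-\theta\lambda$, and *heavy* otherwise. Each light class has at most $M2^{-\theta^2\lambda}$ elements. Each element is a solution with probability $2^{-a-b}\le8\lambda^2/M$. So a light solution exists with probability at most $8\lambda^32^{-\theta^2\lambda}$.

Suppose a circuit finds a heavy solution with probability $\varepsilon$. To invert $f$ at $y$, run it with a uniform $g$ and with $h$ chosen uniformly subject to $h(y)=0$.

The image of a heavy point occurs as the challenge with probability at least $2^{j_*-\theta\lambda-\lambda}$. Conditioning on $h(y)=0$ multiplies the probability of finding a solution with image $y$ by $2^a$. Summing over $y$, the inversion probability is at least

$$
\varepsilon\,2^{a+j_*-\theta\lambda-\lambda}\ge\frac{\varepsilon\,2^{-2\theta\lambda}}{4\lambda(\lambda+1)} .
$$

Assumption 2 gives $\varepsilon\le4\lambda(\lambda+1)2^{-\gamma\lambda/2}$. Adding the light and heavy cases proves (b) with $\gamma'=\theta^2/12$. ∎

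### D.2 A unitary without a small emulator

Apply Lemma 1 to the circuit $R$ of Lemma 4. Let $z(r)=\pi(r,x)$ for the lexicographically first solution $x$. If there is no solution, let $z(r)=(r,1,\dots,1)$. Define

$$
U|r,w\rangle=|r,w\cdot z(r)\rangle,\qquad w\in\{\pm1\}^N,
$$

where the product is entrywise. We identify a unitary with its channel.

**Lemma 5 (Few-body hardness).** *There is a constant $\epsilon_1>0$ such that every CPTP map $\mathcal F$ implemented by at most $2^{\gamma'\ell/2}$ gates has $\Delta_q(\mathcal F,U)\ge\epsilon_1$.*

*Proof.* Let $\epsilon=\Delta_q(\mathcal F,U)$. Run $\mathcal F$ on a uniformly random basis state $|r,w\rangle$, measure the second register to get $w'$, and put $z'=w\cdot w'$.

For $|S|\le q$, the quantity $\mathbb E z'_S$ is the coefficient of $Z_S$ in $\mathcal F^\dagger(Z_S)$, where $Z_S$ acts on the second register. Similarly, $\mathbb E\,r_iz'_i$ is a weight-two Pauli coefficient of $\mathcal F^\dagger(Z_{\{i\}})$. By Eq. (A1), each is within $\sqrt{3^q\epsilon}$ of its value for $U$, for which $z'=z(r)$.

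The indicator of violating a constraint has Fourier $\ell_1$ norm at most $2^{q/2}$. Put

$$
\theta_0=2/\lambda+\sqrt{6^q\epsilon}.
$$

Then the expected fraction of constraints violated by $z'$ is at most $\theta_0$. So is the expected distance from $r$ to $(z'_1,\dots,z'_\ell)$. With probability at least $1/2$, both quantities are at most $4\theta_0$.

Put $\delta=4(\Gamma+1)\theta_0$, and suppose $\delta<1/2$. Then Lemma 1(b) produces, with probability at least $1/2$, a solved instance $(r',x)$ with $\operatorname{dist}(r,r')\le\delta$.

We finish with the guessing argument of Ref. [12]. Given a uniform instance $r^*$, run this procedure on $r=r^*\cdot e$, where $e$ is uniform in the Hamming ball of relative radius $\delta$ about the all-ones string. The string $r$ is uniform and independent of $e$. So the procedure solves $r^*$ with probability at least $2^{-H(\delta)\ell-1}$, where $H$ is the binary entropy.

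If $\epsilon$ is below a suitable constant $\epsilon_1$, then $\delta<1/2$ and $H(\delta)<\gamma'/2$. This contradicts Lemma 4(b). ∎

Now apply Theorem 2 with $k=q$, and let $\widetilde U=W(U\otimes I)$. Every $\widetilde{\mathcal F}$ with at most $2^{\gamma'\ell/3}$ gates satisfies

$$
\Delta_Z(\widetilde{\mathcal F},\widetilde U)\ge\epsilon_2:=(\epsilon_1/C_q)^4 . \tag{D1}
$$

### D.3 Proof of Theorem 3

It remains to realize $\widetilde U$, up to a small error, as a power of a small circuit. No qubit can be assumed to start in $|0\rangle$. We use three standard facts.

- $\mathsf{P}^{\mathsf{NP}}\subseteq\oplus\mathsf P/\mathrm{poly}$ [27].
- For a Boolean formula $\phi$ of logarithmic depth, the map $w\mapsto w\oplus\phi$ has a polynomial-size reversible circuit with two work bits. These may start in any state and are restored. To see this, note that Ref. [28] adds $u\phi$ to $w$, where $u$ is one of the work bits. Run that circuit twice, flipping $u$ after each run.
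- A gate on constantly many qubits, controlled on any number of further qubits, has a polynomial-size circuit of two-qubit gates without ancillas [29].

Given $R$, each bit of $z(r)$ is computable in $\mathsf P^{\mathsf{NP}}$. By the first fact and the parsimonious Cook–Levin reduction, there are polynomial-size CNF formulas $\phi_j(r,d_0)$ such that

$$
z_j(r)=(-1)^{\sum_{d_0\in\{0,1\}^m}\phi_j(r,d_0)} .
$$

We give all the formulas the same polynomial length $m$ for $d_0$, by adding variables that are forced to zero. By the second fact, a polynomial-size circuit $V_0$ flips each $w_j$ exactly when $\phi_j(r,d_0)=1$.

Add the two work qubits and a counter $d\in\mathbb Z_T$, where $T=2^{m+\lambda}$. Let $d_0$ be the lowest $m$ bits of $d$. One period $V$ consists of three steps:

1. If $d<2^m$, apply $V_0$.
2. If $d=2^m$, apply $W$.
3. Increment $d$ modulo $T$.

By the third fact, $V$ has polynomial size on its $n=\mathrm{poly}(\lambda)$ qubits. Clearly $T\le2^n$.

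The unitary $V^T$ restores the counter and is block diagonal in $d$. If the counter starts at $0$ or above $2^m$, all applications of $V_0$ precede the application of $W$, and together they implement $U$. So $V^T$ agrees with $\widetilde U\otimes I$ on all but a fraction $2^{-\lambda}$ of the blocks. For each qubit $i$ of the system on which $\widetilde U$ acts, it follows that

$$
\big\|V^{-T}Z_iV^T-\widetilde U^\dagger Z_i\widetilde U\otimes I\big\|_\circ\le\big\|V^{-T}Z_iV^T-\widetilde U^\dagger Z_i\widetilde U\otimes I\big\|_2\le2^{1-\lambda/2}.
$$

Let $\mathcal F$ be an emulator for $V^T$ with at most $2^{\gamma'\ell/4}$ gates. Feed it maximally mixed counter and work qubits, and discard those outputs. This gives an emulator $\widetilde{\mathcal F}$ for $\widetilde U$ within the size bound of Eq. (D1).

The Heisenberg operators of $\widetilde{\mathcal F}$ are normalized partial traces of those of $\mathcal F$. A normalized partial trace only deletes Pauli terms, so it cannot increase $\|\cdot\|_\circ$. Equation (D1) and the triangle inequality give

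$$
\Delta_Z(\mathcal F,V^T)^{1/2}\ge\epsilon_2^{1/2}-2^{1-\lambda/2}.
$$

Take $\epsilon_0=\epsilon_2/2$. Since $n=\mathrm{poly}(\lambda)$, we can choose $c>0$ with $n^c\le\gamma'\ell/4$ for all large $\lambda$. This proves the theorem. ∎
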